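\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sens}{\mathfrak{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{COST}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\val}{val}

\title{The Exact Space Exponent of $k$-Line Clustering\\ on Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braverman, Lang, Levin and Monemizadeh proposed a framework for turning an
insertion-only coreset of size $s$ into a sliding window coreset that uses
$O(s^2\epsilon^{-2}\log n)$ space. We show that no bound polynomial in $s$ and
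$\log n$ extends to clustering problems whose centers are lines.

Fix $k\ge1$ and $d\ge2$, and consider $k$-line median or $k$-line means on a
window of $n$ points from the grid $\{-n,\dots,n\}^d$. We prove that the number
of bits a randomized algorithm has to keep between arrivals is
$\log^{k+1\pm o(1)}n$, for every approximation factor from any constant above
$1$ up to $2^{\log^{o(1)}n}$. In insertion-only streams, a power of $\log n$
that does not depend on $k$ is known to suffice.

The lower bound holds in the plane, even if the algorithm reports only $k$
lines or only an estimate of the optimal cost. The matching algorithm maintains
a $(1\pm\epsilon)$-coreset; we do not bound its running time. Its analysis
replaces real coordinates by formal polynomials and counts dimensions.
\end{abstract}

\section{Introduction}
An insertion-only streaming algorithm summarizes everything it has read. A
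sliding window algorithm~\cite{DGIM02} answers for the last $n$ items only, so
it has to be ready for any suffix of the current window to outlive the rest.
Problem~20 in the List of Open Problems in Sublinear Algorithms~\cite{Open20}
asks how these two models and the insertion-deletion model are related.

For clustering with point centers, expiration has turned out to be cheap.
Braverman, Lang, Levin and Monemizadeh~\cite{BLLM15} obtained a constant
approximation for metric $k$-median in $O(k^3\log^6n)$ space, assuming
polynomially bounded costs. Sliding window coresets for $k$-median and
$k$-means are now known whose size is linear in $k$, up to a fixed
polylogarithmic factor~\cite{WZZ23}.

The paper~\cite{BLLM15} also puts forward a general principle: a coreset that
merge-and-reduce maintains in space $s$ can be maintained on sliding windows in
space $O(s^2\epsilon^{-2}\log n)$. Its formal theorem concerns two coresets for
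point centers. Its framework is also meant to include the technique of Feldman,
Fiat and Sharir~\cite{FFS06} for centers that are lines or flats, and the proofs
for such centers are deferred. This leaves the following question.
\begin{quote}\itshape
Suppose a Euclidean clustering problem that sums distances to the nearest
center has insertion-only coresets of size $s$. Can it be solved on sliding
windows in space polynomial in $s$ and $\log n$?
\end{quote}
We show that the answer is no for lines in the plane, and we determine the
power of $\log n$ that is needed.

\subsection{Our Contribution}
Throughout, $k$ and $d\ge2$ are constants and the points come from
$\{-n,\dots,n\}^d$. All results hold for both sums of distances and sums of
squared distances.

\paragraph{A lower bound for $k$ lines.}
For $\alpha$ at most a small power of $n$, every randomized
$\alpha$-approximation on sliding windows needs
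\[
 \Omega\left(\Big(\frac{\log n}{\log(\alpha\log n)}\Big)^{k}\log n\right)
\]
bits (Theorem~\ref{thm:lower}). Nothing is assumed about what the algorithm
stores. The hard streams have length at most $2n$, and they satisfy the
assumption of~\cite{BLLM15} that the optimal cost is at most polynomial in $n$
times the minimum distance between distinct points. For $\alpha\le
2^{\log^{o(1)}n}$, the same construction gives a lower bound of
$\log^{k-o(1)}n$ bits in insertion-deletion streams.

In contrast, merge-and-reduce maintains a coreset for $k$ lines with
$s=O(\log^6n)$ points, for every fixed $k$ and $\epsilon$. So there is no
general conversion with polynomial overhead (Corollary~\ref{cor:sep}). This
limits the general principle of~\cite{BLLM15}. It does not contradict their
theorem for point centers.

\paragraph{A coreset with the same exponent.}
We maintain an $\epsilon$-coreset of the window in
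$\epsilon^{-2}\log^{k+1+o(1)}n$ bits (Theorem~\ref{thm:upper}). As in the lower
bound, we count the memory kept between arrivals and leave the running time
unrestricted.

The main step is an extremal bound (Lemma~\ref{lem:chain}). Consider a sequence
of weighted grid points in which each point is far from some $k$ lines that
pass close to all of its predecessors. Our lower bound builds such a sequence
of length $\log^{k-o(1)}n$. We prove that, for a suitable meaning of ``far'',
none is longer than $\log^{k+o(1)}n$. Thus each line contributes one logarithm,
although it has $2d-2$ degrees of freedom. The last logarithm is the cost of
recording an arrival time.

\subsection{Related Work}
Feldman, Fiat and Sharir~\cite{FFS06} built coresets of size $\log^{O(k)}n$ for
$k$ lines. They observed that, on collinear inputs, lines act as point centers
with multiplicative weights, and our hard instance uses this observation.
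Feldman and Langberg~\cite{FL11} gave insertion-only coresets of size
$(\epsilon^{-1}\log n)^{O(k)}$. Varadarajan and Xiao removed $k$ from the
exponent by showing that the total sensitivity is $O(\log n)$ for fixed $k$,
and they used geometrically spaced points to show that this is
tight~\cite{VX12}; see also~\cite{FSS20}. Our result shows that on sliding
windows $k$ cannot be removed from the exponent.

Li, Wang and Woodruff~\cite{LWW21} proved a lower bound of
$\widetilde\Omega(\epsilon^{-2}kj)$ bits on coresets for $k$ flats of dimension
$j=\Omega(\log(k/\epsilon))$. For point centers on sliding windows, Epasto,
Mahdian, Mirrokni and Zhong~\cite{EMMZ22} proved an $\Omega(k)$ space bound.
Woodruff, Zhong and Zhou~\cite{WZZ23} showed that online coresets for $k$-means
must grow logarithmically with $n$. None of these bounds involves a power of
$\log n$ that grows with $k$. Cohen-Addad, Jiang, Yang, Zhang and
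Zhou~\cite{CJYZZ25} separated the two models for fair clustering. There the
hardness comes from exact constraints on the clusters, whereas our objective is
unconstrained.

Our algorithm follows two known ideas. One is to keep an item until enough
later items have a higher random priority~\cite{BDM02}. The other is to bound
the space by reading the stored items backwards as an online
coreset~\cite{BDMMUWZ20,WZZ23}. The last step in the proof of
Lemma~\ref{lem:chain} is the triangular independence argument familiar from
skew versions of Bollob\'as's theorem~\cite{F82}.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the model and states the results we cite.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper}
presents the algorithm. The Appendix contains the full proof of the extremal
bound and two routine proofs.

\section{Preliminaries}\label{sec:prelim}
Logarithms are to base two, and $n$ is sufficiently large. Implicit constants
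and $o(1)$ terms may depend on $k$ and $d$.

\subsection{$k$-Line Median and $k$-Line Means}
Fix $z\in\{1,2\}$. A \emph{query} $C$ is a set of $k$ lines in $\R^d$, with
repetitions allowed. We write $\dist(p,C)$ for the Euclidean distance from $p$
to the nearest line of $C$, and $f_C(p)=\dist(p,C)^z$.

\begin{definition}[$k$-Line Clustering]
For a multiset $P\subset\R^d$, let $\cost(P,C)=\sum_{p\in P}f_C(p)$ and
$\opt(P)=\min_C\cost(P,C)$. The cases $z=1$ and $z=2$ are $k$-line median and
$k$-line means. An \emph{$\alpha$-approximate solution} is a query of cost at
most $\alpha\opt(P)$. An \emph{$\alpha$-estimate} is a number in
$[\opt(P),\alpha\opt(P)]$.
\end{definition}

\begin{definition}[$\epsilon$-Coreset]
A positively weighted subset of $P$ is an \emph{$\epsilon$-coreset} if, for
every query $C$, its weighted cost lies in $(1\pm\epsilon)\cost(P,C)$.
\end{definition}
An $\epsilon$-coreset yields both a solution and an estimate with
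$\alpha=(1+\epsilon)/(1-\epsilon)$.

\subsection{The Sliding Window Model}
The stream consists of points of $\{-n,\dots,n\}^d$, and the window is the
multiset of the last $n$ of them. For each fixed stream and each fixed time,
the output has to be correct with probability at least $2/3$. The \emph{space}
of an algorithm is the largest number of bits it keeps between two arrivals.
Our lower bound also allows the algorithm a random string free of charge.

\subsection{Sensitivity, Sampling and Ultrametrics}
The \emph{sensitivity} of $p\in P$ is $\sigma(p)=\sup_Cf_C(p)/\cost(P,C)$, where
$C$ ranges over the queries of positive cost. Moving all lines far away shows
that $\sigma(p)\ge1/|P|$.

\begin{theorem}[{\cite[Theorems 5 and 11]{VX12}}]\label{thm:vx}
If $|P|\le N$, where $N\ge2$, then $\sum_{p\in P}\sigma(p)=O(\log N)$.
\end{theorem}
This covers repeated points too, because sensitivities are lower semicontinuous
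under perturbations of $P$.

\begin{theorem}[Relative approximations~\cite{LLS01,HS11}]\label{thm:rel}
Let $\pi$ be a distribution on a finite range space of VC-dimension $v$, and
let $\rho,\delta,\xi\in(0,1/2]$. Take at least
$c\rho^{-1}\delta^{-2}(v\log\frac1\rho+\log\frac1\xi)$ independent samples,
where $c$ is an absolute constant. With probability at least $1-\xi$, for every
range $R$ the fraction of samples in $R$ is within $\delta\max(\pi(R),\rho)$ of
$\pi(R)$.
\end{theorem}

The \emph{value} of a weighted point $a=(p,w)$ at a query $C$ is
$\val_C(a)=wf_C(p)$. We use the ranges $\{a:\val_C(a)>\theta\}$ for
$\theta\ge0$. Each is defined by $k$ polynomial inequalities of bounded degree
in $(p,w^{2/z})$, so the VC-dimension is $O(1)$.

\begin{theorem}[{\cite[Theorem 1.1]{MN07}}]\label{thm:mn}
For $\gamma\in(0,1)$, every $N$-point space with metric $\mu$ has a subset of
at least $N^{1-\gamma}$ points that carries an ultrametric $\rho$ with
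$\mu\le\rho\le(128/\gamma)\mu$.
\end{theorem}

\section{A Lower Bound for $k$-Line Clustering on Sliding Windows}
\label{sec:lower}
We work in the plane. The bound then holds for all $d\ge2$: projecting a line
onto the plane that contains the input does not increase any distance, and a
line that projects to a point can be replaced by any line through that point.

\subsection{The Hard Instance}
Let $q\ge k$ be an integer, and put
\[
 L=\binom qk,\qquad b=\lceil100k\alpha L\rceil,\qquad U=b^{2q},\qquad
 \eta=2\alpha L/b .
\]
For each set $S=\{a_1>\dots>a_k\}\subseteq\{0,\dots,q-1\}$, define
\[
 x_S=b\sum_{l=1}^kb^{2a_l}\in[b,U],\qquad p_S=(x_S,0).
\]
The numbers $x_S$ are ordered as the tuples $(a_1,\dots,a_k)$ are
lexicographically. For $1\le l\le k$, let $\ell_l$ be the graph of
\[
 g_l(x)=b^{-2a_l}\Big(x-b\sum_{l'<l}b^{2a_{l'}}\Big).
\]
These lines depend on $S$. They miss $p_S$, but they almost pass through every
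point $p_{S'}$ to its left:
\begin{equation}\label{eq:lex}
 b\le g_l(x_S)\le2b\ \text{ for all }l,\qquad
 0\le g_l(x_{S'})\le 2/b\ \text{ for some $l$ if }x_{S'}<x_S.
\end{equation}
For the second statement, take the first position $l$ at which $S'$ and $S$
differ.

The \emph{probe} $Q_S$ consists of the following $k^2+1$ points:
\begin{itemize}
\item the origin $o$ and the \emph{decoy} $u=(b^{2a_1},1)$, both on $\ell_1$;
\item for each $l\in\{2,\dots,k\}$, the $k+1$ \emph{guards} $(tU,g_l(tU))$,
$t=1,\dots,k+1$, on $\ell_l$.
\end{itemize}
All coordinates are integers in $[0,(k+1)U]$. The guards will occupy $k-1$
lines of any good solution. The remaining line then has to choose between $p_S$
and the decoy.

\begin{lemma}\label{lem:choice}
No query is within distance $\alpha$ of $p_S$ and of all guards, and also
within distance $\eta$ of both $o$ and $u$.
\end{lemma}
\begin{proof}
Suppose $C$ is such a query, and fix $l\ge2$. Some line $\ell'_l\in C$ is within
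$\alpha$ of two guards on $\ell_l$. Let $s(x,y)=n_1x+n_2y+n_3$, with
$n_1^2+n_2^2=1$, be the signed distance to $\ell_l'$. Linear extrapolation from
the two guards gives
\[
 |s(x,g_l(x))|\le(2k+1)\alpha\le3k\alpha\qquad(0\le x\le U).
\]
The slope of $g_l$ lies in $(0,1]$. Comparing $x=0$ with $x=U$ therefore gives
$|n_1|\le|n_2|+6k\alpha/U\le|n_2|+0.1$, and hence $|n_2|\ge1/2$. It follows that
\begin{equation}\label{eq:far}
 \dist((x,y),\ell'_l)\ge b/2-3k\alpha>3k\alpha
 \quad\text{whenever }0\le x\le U\text{ and }|y-g_l(x)|\ge b.
\end{equation}

For $l\ge2$ we have $g_l(0)\le g_l(b^{2a_1})\le-b$, and
$|g_{l+1}(0)|\ge b^2|g_l(0)|$ if $l<k$. So the intercepts $g_2(0),\dots,g_k(0)$
differ pairwise by at least $b$. By~\eqref{eq:far}, the lines
$\ell'_2,\dots,\ell'_k$ are distinct. By~\eqref{eq:lex} and~\eqref{eq:far},
none of them is within $\alpha$ of $o$, $u$ or $p_S$.

Since $\eta\le\alpha$, the one remaining line of $C$ is within $\eta$ of $o$
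and $u$, and within $\alpha$ of $p_S$. Let $s$, $n_1$ and $n_2$ now refer to
this line. Put $t=g_1(x_S)\in[b,2b]$, so that $(x_S,t)=tu$. Then
$|s(x_S,t)|\le(2t-1)\eta\le8\alpha L$. Comparing with $p_S$ gives
$|n_2|\le9\alpha L/b\le0.09$. Comparing $o$ with $p_S$ gives
$|n_1|\le2\alpha/x_S\le0.02$. This contradicts $n_1^2+n_2^2=1$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $P$ consist of $Q_S$, any number of further copies of $o$, and any subset
of $\{p_{S'}:x_{S'}\le x_S\}$. Given $S$ and either an $\alpha$-approximate
solution or an $\alpha$-estimate for $P$, one can decide whether $p_S\in P$.
\end{lemma}
\begin{proof}
Suppose $p_S\notin P$. By~\eqref{eq:lex}, the lines $\ell_1,\dots,\ell_k$ cost
at most $L(2/b)^z$, so $\alpha\opt(P)\le\eta^z$. The estimate is then at most
$\eta^z$, and the solution is within $\eta$ of both $o$ and $u$.

Suppose $p_S\in P$. The $x$-axis together with $\ell_2,\dots,\ell_k$ costs at
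most $1$, so the solution is within $\alpha$ of every point of $P$. By
Lemma~\ref{lem:choice}, it is not within $\eta$ of both $o$ and $u$. The same
lemma shows that $\opt(P)>\eta^z$, so the estimate exceeds $\eta^z$.
\end{proof}

\subsection{The Space Bound}
We now hide information in the arrival time of each point $p_S$ and recover it
by the standard augmented indexing argument.

\begin{theorem}\label{thm:lower}
For every $k\ge1$ there is $c>0$ such that the following holds for
$1\le\alpha\le n^c$. A sliding window algorithm that returns an
$\alpha$-approximate solution, or an $\alpha$-estimate, for $k$-line median or
$k$-line means on $\{-n,\dots,n\}^2$ uses
\[
 \Omega\left(\Big(\frac{\log n}{\log(\alpha\log n)}\Big)^{k}\log n\right)
\]
bits. In the insertion-deletion model the same bound holds without the last
factor $\log n$.
\end{theorem}
\begin{proof}
For $q\le\log n$ we have $\log b=O(\log(\alpha\log n))$. So we can choose
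$q=\Theta(\log n/\log(\alpha\log n))$ with $(k+1)U\le n$, and $q\ge k$ if $c$
is small enough. Then $L=\Omega(q^k)$ and $L\le b/100\le\sqrt n/100$. List the
sets as $S_1,\dots,S_L$ in decreasing order of $x_S$. Put
$\lambda=\lfloor\frac12\log n\rfloor$ and $t_i=k^2+1+(i-1)2^\lambda$.

Draw $\tau_1,\dots,\tau_L$ independently and uniformly from
$\{0,\dots,2^\lambda-1\}$. Feed the algorithm $n$ points, with $p_{S_i}$ at
position $t_i+\tau_i+1$ and with $o$ at every other position. Let $\Sigma$ be
the resulting memory state.

Given $i$ and $\tau\in\{0,\dots,2^\lambda-1\}$, continue from $\Sigma$ with
$t_i+\tau$ more points: the probe $Q_{S_i}$, followed by copies of $o$. This
makes the first $t_i+\tau$ positions expire. All $p_{S_j}$ with $j<i$ are now
gone, and $p_{S_i}$ remains exactly when $\tau_i\ge\tau$. By
Lemma~\ref{lem:test}, we learn whether $\tau_i\ge\tau$ with probability at
least $2/3$.

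Any bit of $\tau_i$ is determined by one such comparison, chosen from the more
significant bits of $\tau_i$. By Fano's inequality and the chain rule,
conditioned on the algorithm's random string, $\Sigma$ carries at least
$(1-H_2(1/3))L\lambda\ge0.08L\lambda$ bits of information about
$(\tau_1,\dots,\tau_L)$. Here $H_2$ is the binary entropy. This proves the
first claim.

With deletions, insert each $p_{S_i}$ independently with probability $1/2$.
Given the first $i-1$ choices, delete those points, insert $Q_{S_i}$, and apply
Lemma~\ref{lem:test} to learn the $i$-th choice. The same calculation gives
$0.08L$ bits.
\end{proof}

The next lemma is a standard consequence of Theorem~\ref{thm:vx}. For
completeness we prove it in Appendix~\ref{app:routine}, without optimizing the
exponent.

\begin{lemma}\label{lem:insert}
For fixed $\epsilon\in(0,1)$, merge-and-reduce maintains an $\epsilon$-coreset
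of an insertion-only stream of $O(n)$ grid points, with probability $1-o(1)$,
using $O(\log^6n)$ weighted points and $O(\log^7n)$ bits.
\end{lemma}

\begin{corollary}\label{cor:sep}
There is no constant $a$ such that every merge-and-reduce coreset of size $s$
can be maintained on sliding windows in $O((s\epsilon^{-1}\log n)^a)$ bits. This
holds even for $k$-line median in the plane, and even if the implicit constant
depends on $k$. In particular, $O(s^2\epsilon^{-2}\log n)$ words of $O(\log n)$
bits do not suffice when $k\ge14$.
\end{corollary}
\begin{proof}
Take $\epsilon=1/2$ and the coreset of Lemma~\ref{lem:insert}. The two bounds
become $O(\log^{7a}n)$ bits and $O(\log^{14}n)$ bits. Theorem~\ref{thm:lower}
with $\alpha=3$ requires $\log^{k+1-o(1)}n$ bits.
\end{proof}

\section{Coresets for $k$ Lines on Sliding Windows}\label{sec:upper}
We first bound the length of sequences like the one in
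Section~\ref{sec:lower}. We then give an algorithm whose memory is a union of
few such sequences.

\subsection{Chains}
\begin{definition}[$M$-Chain]
Weighted points $a_1,\dots,a_L$ form an \emph{$M$-chain} if for each $i$ there
is a query $C_i$ such that $\val_{C_i}(a_i)>0$ and
$\val_{C_i}(a_i)>M\val_{C_i}(a_j)$ for all $j<i$.
\end{definition}

\begin{lemma}\label{lem:chain}
There is an integer $M=\log^{o(1)}n$ such that every $M$-chain of points from
$\{-n,\dots,n\}^d$ with weights in $[1,n^2]$ has length at most
$\log^{k+o(1)}n$.
\end{lemma}

Appendix~\ref{app:chain} gives the complete proof, which goes as follows. We
map a large part of the chain into a vector space of dimension
$\log^{1+o(1)}n$. The image of $a_i$ will lie outside the span of the earlier
points served by any one line of $C_i$. A product of $k$ linear functionals
then separates $a_i$ from all its predecessors, and counting dimensions
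finishes the proof.

For collinear points, the map replaces each coordinate by a polynomial that
records its position in a hierarchical clustering. In general, the points lie
near lines that change whenever the optimal cost doubles. Treating these phases
separately would lose a factor $\log n$. We instead arrange the phases in a
shallow tree, and add for each node only as many dimensions as are needed to
correct its parent's line.

\subsection{Algorithm for Sliding Windows}
Let $\sens=O(\log n)$ be the bound of Theorem~\ref{thm:vx} for $n$ points. Put
\[
 \delta=\epsilon/65,\qquad Y=4M\sens,\qquad
 K=\Theta(\delta^{-2}\log Y),\qquad m=5KM,
\]
where $K$ is a multiple of $8$ and its implicit constant is large enough for
the next lemma. That lemma is the Poisson form of Theorem~\ref{thm:rel}, and is
proved in Appendix~\ref{app:routine}.

\begin{lemma}\label{lem:poisson}
Give finitely many weighted points independent Poisson multiplicities of total
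mean at most $KY$. Let $N(C,\theta)$ count those with value above $\theta$ at
$C$, with multiplicity, and let $\mu(C,\theta)$ be its mean. With probability
at least $0.9$, for all $C$ and all $\theta\ge0$,
\begin{equation}\label{eq:dev}
 |N(C,\theta)-\mu(C,\theta)|\le\delta\max(\mu(C,\theta),K).
\end{equation}
\end{lemma}

\begin{algorithm}[ht]
\caption{Coreset for $k$ Lines on Sliding Windows}\label{alg}
\textbf{Input:} A stream of grid points. We keep two lists, built with
independent randomness.

\textbf{Update Process, applied to each list when a point $p$ arrives:}
\begin{algorithmic}[1]
\STATE Remove the copies of the point that expires.
\FOR{$s=0,\dots,\lceil\log(64n)\rceil$}
 \STATE Append an independent $\mathrm{Poisson}(K2^{-s})$ number of
 \emph{copies} $(p,2^s)$.
\ENDFOR
\WHILE{the list has a copy $a$ such that, for every query $C$, at least $m$
later copies $a'$ in the list satisfy $M\val_C(a')\ge\val_C(a)$}
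 \STATE Remove $a$.
\ENDWHILE
\end{algorithmic}
\textbf{Output Process:}
\begin{algorithmic}[1]
\STATE Let $\widehat F(C)$ be the $(K/8)$-th largest value at $C$ in the first
list, or $0$ if there is none.
\STATE Let $\widehat\sigma(p)=\sup\{f_C(p)/\widehat F(C):\widehat F(C)>0\}$ and
$s(p)=\lfloor\log(1/\widehat\sigma(p))\rfloor$.
\STATE For each copy of the form $(p,2^{s(p)})$ in the second list, output $p$
with weight $2^{s(p)}/K$.
\end{algorithmic}
\end{algorithm}

The tests in Algorithm~\ref{alg} are first-order statements about real numbers,
so they are decidable. The output is arbitrary if some required $s(p)$ is
undefined.

\begin{lemma}\label{lem:size}
After every update, each list has at most $m\log^{k+o(1)}n$ copies.
\end{lemma}
\begin{proof}
Each remaining copy $a$ has a query $C_a$ for which fewer than $m$ later copies
$a'$ satisfy $M\val_{C_a}(a')\ge\val_{C_a}(a)$. We may assume
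$\val_{C_a}(a)>0$. Otherwise $a$ has fewer than $m$ later copies in all, and any
query that misses its point will do.

Color the copies with $m$ colors from newest to oldest, giving $a$ a color that
none of these copies $a'$ has. Each color class, read from newest to oldest, is
an $M$-chain. Now apply Lemma~\ref{lem:chain}.
\end{proof}

Fix a time, let $P$ be the window, and write $F(C)=\cost(P,C)$.

\begin{lemma}\label{lem:keep}
Each list has the following two properties with probability at least $0.9$.
\begin{enumerate}
\item It contains every generated copy $a$ of a point of $P$ such that
$\val_C(a)>F(C)/2$ for some $C$.
\item The function $\widehat F$ computed from it satisfies
$F\le\widehat F\le64F$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $F(C)=0$, then all values at $C$ vanish, so consider only queries with
$F(C)>0$. Let $N$ and $\mu$ count all copies generated by $P$, whether or not
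they are still stored. A copy $(p,2^s)$ of value above $F(C)/(2M)$ satisfies
$2^s\sigma(p)>1/(2M)$. The total mean of all copies satisfying this is at most
$\sum_p4KM\sigma(p)\le KY$. By Lemma~\ref{lem:poisson}, with probability at
least $0.9$ the bound~\eqref{eq:dev} holds for all $C$ and all
$\theta\ge F(C)/(2M)$. Assume that it does.

Summing a geometric series gives $\mu(C,\theta)\le2KF(C)/\theta$. Hence
$N(C,F(C)/(2M))<5KM=m$. Suppose a copy $a$ of a point of $P$, with
$\val_C(a)>F(C)/2$, was removed at some time. Then $m$ copies generated after
$a$ have value above $F(C)/(2M)$. They are all copies of points of $P$, because
$a$ has not expired. This contradiction proves the first property.

Next, consider a point with $f_C(p)\ge F(C)/(2n)$. The least $s$ with
$2^sf_C(p)>F(C)$ satisfies $2\le 2^s\le2F(C)/f_C(p)\le4n$. So $p$ contributes
at least $Kf_C(p)/(2F(C))$ to $\mu(C,F(C))$. Such points carry at least half of
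the cost, and therefore $\mu(C,F(C))\ge K/4$. Also $\mu(C,64F(C))\le K/32$.
By~\eqref{eq:dev},
\[
 N(C,F(C))>K/8>N(C,64F(C)).
\]
All copies counted here are stored, so the second property follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $k\ge1$ and $d\ge2$, and let $\epsilon\in(0,1)$. On streams from
$\{-n,\dots,n\}^d$, Algorithm~\ref{alg} keeps $\epsilon^{-2}\log^{k+1+o(1)}n$
bits between arrivals. At any fixed time, it returns an $\epsilon$-coreset of
the window with probability at least $2/3$.
\end{theorem}
\begin{proof}
A copy and its age take $O(\log n)$ bits, and $m=\epsilon^{-2}\log^{o(1)}n$.
So Lemma~\ref{lem:size} gives the space bound.

Condition on a first list that satisfies Lemma~\ref{lem:keep}. For every
$p\in P$ we then have $\sigma(p)/64\le\widehat\sigma(p)\le\sigma(p)\le1$. Hence
$s(p)\ge0$ and
\begin{equation}\label{eq:level}
 \frac1{2\sigma(p)}<2^{s(p)}\le\frac{64}{\sigma(p)}\le64n .
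\end{equation}
Let $N'$ and $\mu'$ count the copies $(p,2^{s(p)})$, $p\in P$, generated for
the second list. Their multiplicities are independent Poisson variables of
total mean at most $2K\sens$. So $N'$ and $\mu'$ satisfy~\eqref{eq:dev} with
probability at least $0.9$.

By the first inequality in~\eqref{eq:level}, each of these copies has value
above $F(C)/2$ at some $C$. So all of them are stored if the second list
satisfies Lemma~\ref{lem:keep}. By the second inequality, their values at any
$C$ are at most $64F(C)$. The cost of the output at $C$ is therefore
\[
 \frac1K\int_0^{64F(C)}N'(C,\theta)\,d\theta,\qquad\text{while}\qquad
 F(C)=\frac1K\int_0^{64F(C)}\mu'(C,\theta)\,d\theta .
\]
The integrands differ by at most $\delta(\mu'+K)$. The error is thus at most
$65\delta F(C)=\epsilon F(C)$. The three events we used hold together with
probability at least $0.7$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our main result.

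\begin{theorem}
Fix $k\ge1$, $d\ge2$ and $\alpha_0>1$, and let
$\alpha_0\le\alpha\le2^{\log^{o(1)}n}$. The space complexity of
$\alpha$-approximate $k$-line median, and of $k$-line means, on a sliding
window of $n$ points from $\{-n,\dots,n\}^d$ is $\log^{k+1\pm o(1)}n$ bits.
\end{theorem}

\begin{thebibliography}{99}\small
\bibitem{BDM02} B.~Babcock, M.~Datar and R.~Motwani. Sampling from a moving
window over streaming data. SODA, 2002.
\bibitem{BDMMUWZ20} V.~Braverman, P.~Drineas, C.~Musco, C.~Musco, J.~Upadhyay,
D.~P.~Woodruff and S.~Zhou. Near optimal linear algebra in the online and
sliding window models. FOCS, 2020.
\bibitem{BLLM15} V.~Braverman, H.~Lang, K.~Levin and M.~Monemizadeh. A unified
approach for clustering problems on sliding windows. arXiv:1504.05553, 2015.
\bibitem{CJYZZ25} V.~Cohen-Addad, S.~H.-C.~Jiang, Q.~Yang, Y.~Zhang and
S.~Zhou. Fair clustering in the sliding window model. ICLR, 2025.
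\bibitem{DGIM02} M.~Datar, A.~Gionis, P.~Indyk and R.~Motwani. Maintaining
stream statistics over sliding windows. SIAM J. Comput., 2002.
\bibitem{EMMZ22} A.~Epasto, M.~Mahdian, V.~Mirrokni and P.~Zhong. Improved
sliding window algorithms for clustering and coverage via bucketing-based
sketches. SODA, 2022.
\bibitem{FFS06} D.~Feldman, A.~Fiat and M.~Sharir. Coresets for weighted
facilities and their applications. FOCS, 2006.
\bibitem{FL11} D.~Feldman and M.~Langberg. A unified framework for
approximating and clustering data. STOC, 2011.
\bibitem{FSS20} D.~Feldman, M.~Schmidt and C.~Sohler. Turning big data into
tiny data: constant-size coresets for $k$-means, PCA and projective clustering.
SIAM J. Comput., 2020.
\bibitem{F82} P.~Frankl. An extremal problem for two families of sets. European
J. Combin., 1982.
\bibitem{HS11} S.~Har-Peled and M.~Sharir. Relative
$(p,\epsilon)$-approximations in geometry. Discrete Comput. Geom., 2011.
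\bibitem{LLS01} Y.~Li, P.~M.~Long and A.~Srinivasan. Improved bounds on the
sample complexity of learning. J. Comput. Syst. Sci., 2001.
\bibitem{LWW21} Y.~Li, R.~Wang and D.~P.~Woodruff. Tight bounds for the
subspace sketch problem with applications. arXiv:1904.05543.
\bibitem{MN07} M.~Mendel and A.~Naor. Ramsey partitions and proximity data
structures. J. Eur. Math. Soc., 2007. arXiv:cs/0511084.
\bibitem{Open20} List of Open Problems in Sublinear Algorithms, Problem 20.
\texttt{sublinear.info/20}.
\bibitem{VX12} K.~Varadarajan and X.~Xiao. On the sensitivity of shape fitting
problems. FSTTCS, 2012. arXiv:1209.4893.
\bibitem{WZZ23} D.~P.~Woodruff, P.~Zhong and S.~Zhou. Near-optimal
$k$-clustering in the sliding window model. NeurIPS, 2023.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Put
\[
 h=\log n,\quad D=\lceil\sqrt{\log h}\,\rceil,\quad \beta=1+4d(D+1),\quad
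 \kappa=512D,\quad M'=10\kappa\beta(3\kappa)^{D+1}.
\]
We take $M=(2M')^z$, which is $D^{O(D)}=h^{o(1)}$.

Consider an $M$-chain of length $L$, with points $p_i$ and queries $C_i$. A
prefix of a chain is a chain, and the bound we prove is $o(h^{k+1})$. So we may
assume $L\le h^{k+1}$. Take the $z$-th root of each weight and round it down to
a power of two, $w_i=2^{m_i}$ with $0\le m_i\le2h$. Then
\begin{equation}\label{eq:gap}
 w_i\dist(p_i,C_i)>M'\theta_i,\qquad\text{where}\quad
 \theta_i=\max_{j<i}w_j\dist(p_j,C_i).
\end{equation}
An empty maximum is $0$. The numbers $\theta_i$ stay fixed as we discard
indices below.

\subsection{Passing to a Structured Subsequence}

\paragraph{Phases.}
Let $\phi_i=\inf_C\max_{j<i}w_j\dist(p_j,C)$. This sequence is nondecreasing,
with $\phi_i\le\theta_i$ and $\phi_i\le n^3\sqrt d$.

Suppose three non-collinear grid points lie within distance $\zeta$ of a line.
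Two sides of their triangle span a parallelogram of area at least $1$. Each
side has length at most $2n\sqrt d$, and its component orthogonal to the line
is at most $2\zeta$. So the area is at most $8\zeta n\sqrt d$. Consequently,
either $p_1,\dots,p_{i-1}$ lie on $k$ lines and $\phi_i=0$, or
$\phi_i\ge1/(8n\sqrt d)$.

We define thresholds $\tau_t=2^t\tau_0$ and phases $t(i)$ in one of two ways.
\begin{itemize}
\item If at least half of the indices have $\phi_i=0$, keep only these. Put
$\tau_0=0$ and give them all phase $0$.
\item Otherwise, keep the indices with $\phi_i>0$. Put $\tau_0=1/(8n\sqrt d)$
and define $t(i)$ by $\tau_{t(i)}\le\phi_i<\tau_{t(i)+1}$.
\end{itemize}
In both cases, discard the last index of each phase. At least $L/2-O(h)$
indices remain. Their phases are nondecreasing integers between $0$ and $O(h)$,
and
\begin{equation}\label{eq:theta}
 \tau_{t(i)}\le\theta_i .
\end{equation}
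Moreover, for every $t$ there is a query $C$ with $w_j\dist(p_j,C)\le\tau_t$
for all remaining $j$ of phase less than $t$. Indeed, if $j$ is the last of
these, then $j+1$ had the same phase as $j$, and we use the definition of
$\phi_{j+1}$.

\paragraph{A tree of axes.}
Let $r\ge2$ be the least integer such that all phases lie in $[0,r^D)$. Then
$r=h^{o(1)}$ and $r^D\le2^D\cdot O(h)=h^{1+o(1)}$. Split this interval
recursively into $r$ equal parts, to obtain a tree of depth $D$. A node $A$ is
an interval $[t_A,t_A+g_A)$. We write $j\in A$ if $j$ remains and $t(j)$ lies in
this interval, and we put $\tau(A)=\tau_{t_A+g_A}$.

Process the levels from the root down. The points of a node $A$ are within
weighted distance $\tau(A)$ of some $k$ lines. Choose a line that serves at
least a $1/k$ fraction of them, call it the \emph{axis} of $A$, and discard the
other points of $A$. In total, at least a fraction $k^{-(D+1)}=h^{-o(1)}$ of
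the indices survives.

\paragraph{A common coordinate.}
Draw $e$ uniformly from $\{1,\dots,2(D+1)\}^d$. Call a node \emph{bad} if the
unit direction $u$ of its axis has $|\langle u,e\rangle|<1/(2\sqrt d)$. Some
coordinate of $u$ has absolute value at least $1/\sqrt d$. Conditioning on the
other coordinates of $e$ shows that a node is bad with probability at most
$1/(2(D+1))$. Each index lies in $D+1$ nodes, so we can fix $e$ such that at
least half of the indices lie in no bad node. Keep only these. From now on we
ignore empty nodes.

Let $x_j=\langle p_j,e\rangle\in\mathbb Z$. Let $a_A(x)$ be the point of the
axis of $A$ whose inner product with $e$ is $x$. The map $a_A$ is affine. The
distance from $p_j$ to $a_A(x_j)$ is at most $1+2\sqrt d\,\|e\|\le\beta$ times
its distance to the axis. Hence
\begin{equation}\label{eq:axis}
 w_j\|p_j-a_A(x_j)\|\le\beta\tau(A)\qquad(j\in A).
\end{equation}

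\paragraph{Formal coordinates.}
Give distinct indices $i,j$ the distance $|x_i-x_j|+1/(256D)$, and apply
Theorem~\ref{thm:mn} with $\gamma=1/D$. This keeps at least a fraction
$L^{-1/D}=h^{-o(1)}$ of the indices. The resulting ultrametric satisfies
$\rho(i,j)\le1/2$ if $x_i=x_j$. Otherwise it satisfies
$1\le|x_i-x_j|\le\rho(i,j)\le256D|x_i-x_j|$.

For each integer $s\ge0$, the relation $\rho(i,j)<2^s$ is an equivalence
relation. Number its classes $0,1,2,\dots$, and let $\lambda_s(j)$ be the
number of the class of $j$. Define
\[
 X_j=\sum_{s\ge0}\lambda_s(j)\,T^s\in\R[T].
\]
This polynomial has degree $O(h)$. On the field $\R(T)$ we use the absolute
value $|f|_T=2^{\deg f}$, with $|0|_T=0$. It satisfies
$|f+f'|_T\le\max(|f|_T,|f'|_T)$. If $x_i=x_j$, then $X_i=X_j$. Otherwise
$\deg(X_i-X_j)=\lfloor\log\rho(i,j)\rfloor$. Thus
\begin{equation}\label{eq:formal}
 \tfrac12|x_i-x_j|\le|X_i-X_j|_T\le256D\,|x_i-x_j| .
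\end{equation}

Let $I$ be the set of indices that remain. We have $L\le h^{o(1)}|I|+O(h)$, so
it suffices to prove $|I|\le h^{k+o(1)}$. All indices below belong to $I$.

\subsection{From Formal Relations to Real Inequalities}
Let $\cO=\{f\in\R(T):|f|_T\le1\}$. This ring contains $\R$. Its nonzero ideals
are $T^{-g}\cO$ for integers $g\ge0$, and $\cO/T^{-g}\cO$ has dimension $g$ over
$\R$.

An \emph{atom} is a vector $u=T^m(1,X_j)\in\R(T)^2$ with $m\in\mathbb Z$ and
$j\in I$. Its \emph{shadow} is $\bar u=2^m(1,x_j)\in\R^2$, which is well defined
by~\eqref{eq:formal}. An $\cO$-submodule of $\R(T)^2$ is \emph{atomic} if it is
generated by finitely many atoms, possibly none. For a linear form $G$ on
$\R^2$ and an atomic module $\Lambda$, put
\[
 \|G\|_\Lambda=\sup\{|G(\bar u)|:u\in\Lambda\text{ is an atom}\},
\]
with $\|G\|_{\{0\}}=0$. This quantity is subadditive in $G$ and monotone in
$\Lambda$.

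\begin{lemma}\label{lem:transfer}
\begin{enumerate}
\item[(a)] If a finite set $S$ of atoms generates $\Lambda$, then
$\|G\|_\Lambda\le2\kappa\max_{s\in S}|G(\bar s)|$. In particular, on a finite
sum of atomic modules, the norm of $G$ is at most $2\kappa$ times its largest
norm on a summand.
\item[(b)] The intersection of two atomic modules is atomic.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If all atoms of $S$ are parallel, then every atom of $\Lambda$ is $T^{-m}s$
with $s\in S$ and $m\ge0$, and the claim is clear.

Otherwise, choose $s,s'\in S$ that maximize $|\det(s,s')|_T$. For every
$u\in\Lambda$, both $|\det(u,s')|_T$ and $|\det(s,u)|_T$ are at most this
maximum. By Cramer's rule, $s,s'$ is a basis of $\Lambda$. By~\eqref{eq:formal},
any two atoms $u,u'$ satisfy
\[
 \frac{|\det(u,u')|_T}{256D}\le|\det(\bar u,\bar u')|\le2\,|\det(u,u')|_T .
\]
Cramer's rule over $\R$ now writes the shadow of any atom of $\Lambda$ as
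$c\bar s+c'\bar s'$ with $|c|,|c'|\le\kappa$.

(b) Let the modules be $\Lambda$ and $\Lambda'$. If one has rank at most one,
it is $\{0\}$ or $\cO s$ for an atom $s$, and all its submodules are atomic.

Otherwise, each has a basis of two atoms. Let $\nu$ and $\nu'$ be the maximum
norms in these bases, so that $\Lambda$ and $\Lambda'$ are the unit balls. Both
norms are ultrametric. Hence $\nu'/\nu$ attains its maximum $c_+$ at a basis
atom $u_+$ of $\Lambda$, and its minimum $c_-$ at a basis atom $u_-$ of
$\Lambda'$. If $c_+=c_-$, one module contains the other. So assume $c_+>c_-$.
Then $u_+$ and $u_-$ are linearly independent.

Let $y_+$ and $y_-$ be nonzero multiples of $u_+$ and $u_-$. We claim that, in
both norms, the norm of $y_+ + y_-$ is the larger of the norms of the two
terms. In an ultrametric norm this can fail only if the two terms have equal
norm.
\begin{itemize}
\item If $\nu(y_+)=\nu(y_-)=t$, then $\nu'(y_+)=c_+t>\nu'(y_-)$. So
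$\nu'(y_+ + y_-)=c_+t$, which forces $\nu(y_+ + y_-)\ge t$.
\item If $\nu'(y_+)=\nu'(y_-)=t$, then $\nu(y_-)=t/c_->\nu(y_+)$. So
$\nu(y_+ + y_-)=t/c_-$, which forces $\nu'(y_+ + y_-)\ge t$.
\end{itemize}
This proves the claim. It follows that $\Lambda\cap\Lambda'$ is generated by
$T^{m}u_+$ and $T^{m'}u_-$ for suitable integers $m$ and $m'$.
\end{proof}

\subsection{The Linear Representation}
Let $V_j=T^{m_j}(1,X_j)$. This atom has shadow $v_j=w_j(1,x_j)$. For a node $B$
with parent $A$, let $\Lambda_B$ be the module generated by $\{V_j:j\in B\}$,
and let $N_B=T^{-g_A}\Lambda_B$. Consider the real vector space
\[
 \mathcal V=\operatorname{span}_\R\{V_j:j\in I\}\ \oplus
 \bigoplus_{B\ne\text{root}}\Lambda_B/N_B .
\]
The first summand has dimension $O(h)$, since each $V_j$ is a pair of
polynomials of degree $O(h)$. The summand of a child of $A$ has dimension at
most $2g_A$. The lengths $g_A$ on one level add up to at most $r^D$. Therefore
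\begin{equation}\label{eq:dim}
 \dim\mathcal V\le O(h)+2rD\cdot r^D=h^{1+o(1)} .
\end{equation}
Define $\Phi(j)\in\mathcal V$ as follows. Its first component is $V_j$. Its
$B$-component is $V_j+N_B$ if $j\in B$, and zero otherwise.

\begin{lemma}\label{lem:span}
Let $i\in I$ and $\ell\in C_i$, and put
$J=\{j\in I:j<i,\ w_j\dist(p_j,\ell)\le\theta_i\}$. Then $\Phi(i)$ is not in
the real span of $\{\Phi(j):j\in J\}$.
\end{lemma}
\begin{proof}
Write $\theta=\theta_i$. Let $H$ be the affine function on $\R^d$ with unit
gradient that vanishes on $\ell$ and has $H(p_i)=\dist(p_i,\ell)$. Then
$|H(p)|\le\dist(p,\ell)$ for all $p$. For a node $A$, let $H_A$ be the linear
form on $\R^2$ given by $H_A(1,x)=H(a_A(x))$. By~\eqref{eq:axis},
\begin{equation}\label{eq:HA}
 |H_A(v_j)-w_jH(p_j)|\le\beta\tau(A)\qquad(j\in A).
\end{equation}
Let $A_0\supset\dots\supset A_D$ be the nodes that contain $i$. For any node
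$A$, let $\Gamma_A$ be the module generated by $\{V_j:j\in J\cap A\}$. We need
two estimates.

First, let $B$ be a child of $A=A_{s-1}$. By~\eqref{eq:HA},
$|(H_B-H_A)(v_j)|\le2\beta\tau(A)$ for $j\in B$. The generators of $N_B$ have
shadows $2^{-g_A}v_j$, and $2^{-g_A}\tau(A)=\tau_{t_A}\le\theta$
by~\eqref{eq:theta}. So Lemma~\ref{lem:transfer}(a) gives
\begin{equation}\label{eq:corr}
 \|H_B-H_A\|_{N_B}\le4\kappa\beta\theta .
\end{equation}

Second, let $B$ be either the leaf $A_D$ or a sibling of some $A_s$ that lies
to its left. Then $\tau(B)\le\tau_{t(i)+1}\le2\theta$. By~\eqref{eq:HA},
$|H_B(v_j)|\le3\beta\theta$ for $j\in J\cap B$, and so
\begin{equation}\label{eq:cov}
 \|H_B\|_{\Gamma_B}\le6\kappa\beta\theta .
\end{equation}

Now suppose that $\Phi(i)=\sum_{j\in J}c_j\Phi(j)$ with real coefficients. Put
\[
 Z_A=\sum_{j\in J\cap A}c_jV_j\in\Gamma_A,\qquad R_s=V_i-Z_{A_s}.
\]
We compare components. The first component gives $R_0=0$. For $s\ge1$, the
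$A_s$-component gives $R_s\in N_{A_s}$. For a left sibling $B$ of $A_s$, the
$B$-component gives $Z_B\in N_B$. Right siblings contain no index of $J$,
because phases are nondecreasing. Hence $R_s=R_{s-1}+\sum_BZ_B$, where $B$
ranges over the left siblings of $A_s$.

With $B$ ranging over the same nodes, define
\[
 E_0=\{0\},\qquad
 E_s=N_{A_s}\cap\Big(E_{s-1}+\sum_B(\Gamma_B\cap N_B)\Big).
\]
By induction, $R_s\in E_s$. All these modules are atomic by
Lemma~\ref{lem:transfer}(b). Let $b_s=\|H_{A_s}\|_{E_s}$.
By~\eqref{eq:corr} and~\eqref{eq:cov}, the norm of $H_{A_{s-1}}$ on each
$\Gamma_B\cap N_B$ is at most $10\kappa\beta\theta$. Apply
Lemma~\ref{lem:transfer}(a) to the sum in the definition of $E_s$, and then
apply~\eqref{eq:corr} to the child $A_s$. This gives
\[
 b_s\le2\kappa\max(b_{s-1},10\kappa\beta\theta)+4\kappa\beta\theta .
\]
Since $b_0=0$, we get $b_s\le10\kappa\beta(3\kappa)^s\theta$ for all $s$.

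Finally, $V_i=R_D+Z_{A_D}$ is an atom of $E_D+\Gamma_{A_D}$.
Lemma~\ref{lem:transfer}(a) and~\eqref{eq:cov} give
$|H_{A_D}(v_i)|\le2\kappa\cdot10\kappa\beta(3\kappa)^D\theta$.
By~\eqref{eq:HA},
\[
 w_i\dist(p_i,\ell)\le|H_{A_D}(v_i)|+2\beta\theta
 \le10\kappa\beta(3\kappa)^{D+1}\theta=M'\theta .
\]
This contradicts~\eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Fix $i\in I$. For each line of $C_i$, Lemma~\ref{lem:span} provides a linear
functional on $\mathcal V$ that equals $1$ at $\Phi(i)$ and vanishes at
$\Phi(j)$ for all $j$ in the corresponding set $J$. Let $Q_i$ be the product of
these $k$ functionals. By the definition of $\theta_i$, every $j<i$ in $I$
belongs to one of the $k$ sets. So $Q_i(\Phi(i))=1$ and $Q_i(\Phi(j))=0$ for
$j<i$.

The $Q_i$ are therefore linearly independent homogeneous polynomials of degree
$k$ on $\mathcal V$. By~\eqref{eq:dim}, $|I|\le(\dim\mathcal V)^k=h^{k+o(1)}$.
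\end{proof}

\section{Remaining Proofs}\label{app:routine}

\begin{proof}[Proof of Lemma~\ref{lem:insert}]
Consider a set with weights $w$, cost function $F$, sensitivities
$\sigma(p)=\sup_Cw(p)f_C(p)/F(C)$ and total sensitivity $\sens'$. Round the
weights to multiples of the smallest one, which changes each by a factor of at
most two. Theorem~\ref{thm:vx} then gives $\sens'=O(\log(2\sum w/\min w))$.

To reduce the set, draw $t$ points independently with probabilities
$\sigma/\sens'$, and give each the weight $w\sens'/(t\sigma)\ge w/t$. The values
$wf_C/\sigma$ lie in $[0,F(C)]$. Apply Theorem~\ref{thm:rel} to their level
sets with $\rho=1/(2\sens')$, and integrate over the level. This shows that the
sample is a $2\delta$-coreset with probability $1-n^{-2}$, provided that
$t\ge c\,\sens'\delta^{-2}(\log\sens'+\log n)$ for a suitable constant $c$.

Run merge-and-reduce with buckets of $t=\lceil\log^5n\rceil$ points and with
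$\delta=\epsilon/(10\log n)$. There are at most $\log n$ levels. As long as all
reductions succeed, every weight is at least $t^{-\log n}$. The total weight is
$O(n)$, as distant queries show. So $\sens'=O(\log n\log\log n)$, and $t$ is
large enough.

By a union bound, all reductions succeed with probability $1-O(1/n)$. The
accumulated error is below $\epsilon$, even if weights are rounded to
$O(\log n)$ significant bits. Each level holds at most two buckets, which gives
the space bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Add a dummy element that lies in no range, so that the total mean is exactly
$KY$. Write the total multiplicity as $\gamma KY$. By Chebyshev's inequality,
$|\gamma-1|\le\delta/3$ with probability at least $0.95$.

Given the total multiplicity, the elements are independent samples from the
distribution proportional to the means. Apply Theorem~\ref{thm:rel} with
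$\rho=1/Y$, error $\delta/3$ and $\xi=0.05$. It gives
$|N-\gamma\mu|\le\gamma(\delta/3)\max(\mu,K)$ for all ranges. Hence
$|N-\mu|\le(\frac13+\frac49)\,\delta\max(\mu,K)$, which implies~\eqref{eq:dev}.
\end{proof}

\end{document}
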